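\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Jsk}{J_{\mathrm{sk}}}
\newcommand{\Jsub}{J_{\mathrm{sub}}}
\newcommand{\Jfl}{J_{\mathrm{flat}}}

\title{Sketch or Subspace? The Optimal Batch for a Newton Step\\ in High-Dimensional Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
NeST-BO aims its evaluations at the Newton step, but it selects them through a proxy: the total posterior variance of the gradient and Hessian. We ask which batch is best for the step itself when the budget is too small to determine the Hessian. For isotropic Gaussian process (GP) priors in dimension $d\to\infty$, we find the smallest Newton-step error, in the Hessian norm, attainable by any batch of $\alpha d^2/2$ evaluations and any estimator. The optimal batch changes abruptly at a threshold between $\alpha=0.484$ and $\alpha=0.5$. Below it one should measure entire columns of the Hessian, and above it a principal block. To leading order, the NeST acquisition cannot distinguish these batches from an evenly spread one, which is the worst of its minimizers. Even so, exact targeting saves less than a quarter of the evaluations, and we find the sharp constant. By contrast, $O(d)$ evaluations placed after seeing the gradient beat every batch of $9d^2/32$ evaluations placed before. The proofs reduce an arbitrary batch to a variance profile through the matrix Dyson equation, and then solve a nonlinear Ahlswede--Katona problem for that equation.
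\end{abstract}

\section{INTRODUCTION}

Local Bayesian optimization (BO) alternates between sampling around an iterate and moving it. In NeST-BO \citep{tang}, the move is the Newton step of the GP posterior mean. The samples minimize
\begin{equation}\label{eq:nest}
\Phi(Z)=\pi^{g}(Z)+\widehat s\,\pi^{H}(Z),\qquad \widehat s>0,
\end{equation}
where $\pi^g$ and $\pi^H$ are the traces of the posterior covariances of the gradient $g$ and the Hessian $H$ after observing the batch $Z$. Tang et al.\ derive \eqref{eq:nest} from an upper bound on the step error, and prove that $d^2+d+1$ noiseless evaluations make it arbitrarily small.

Their motivation is that the step $H^{-1}g$ should be cheaper to learn than the derivatives. This matters when the budget is too small to recover $H$, a regime that their guarantee does not cover. There one must decide which part of the Hessian to learn. One could measure a few entire columns (a \emph{sketch}), a principal block (a \emph{subspace}), scattered entries, or dense combinations of entries. The criterion \eqref{eq:nest} assigns essentially the same value to all of these. So which batch gives the best Newton step, and how much is lost by using \eqref{eq:nest} instead?

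We answer both questions exactly in the high-dimensional limit, for one iteration under the GP prior. Our contributions are:
\begin{itemize}
\item An asymptotically exact formula for the Newton-step error of every batch. It also shows that the plug-in step of NeST-BO is the optimal estimator (Theorem~\ref{thm:formula}).
\item The optimal error at every budget, with an explicit transition from sketch to subspace (Theorem~\ref{thm:design}). This rests on a new extremal theorem for the quadratic vector equation of random matrix theory (Theorem~\ref{thm:extremal}).
\item The sharp number of extra evaluations that the proxy \eqref{eq:nest} can cost (Theorem~\ref{thm:nest}).
\item The optimal error when the batch may depend on the observed gradient, which shows where step targeting has the most to gain (Theorem~\ref{thm:informed}).
\end{itemize}

\section{RELATED WORK}

\paragraph{Local BO.} GIBO \citep{muller} minimizes $\pi^g$. It was analyzed by \citet{wu}, and sharper bounds on the gradient error appear in \citet{freq}. These works and \citet{tang} study the uncertainty of the derivatives, and do not determine an optimal design for the step. Our case $\alpha=0$ yields a rescaled gradient step, in the spirit of random function descent \citep{benning}.

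\paragraph{Partial curvature information.} Block quasi-Newton methods use sketches \citep{gower16}, and randomized subspace Newton uses principal blocks \citep{gower19}. \citet{hennig} interpret quasi-Newton updates as Gaussian inference on $H$. Recent lower bounds for exact function values, such as \citet{dorn}, allow full adaptivity and concern the order of the query complexity. We treat one batch, and obtain the exact constant and an optimizer.

\paragraph{Random matrices.} The Hessian of an isotropic field is a shifted matrix from the Gaussian orthogonal ensemble (GOE); see \citet{bray}. The matrix Dyson equation and its diagonal form are standard \citep{helton,ajanki}. Lemma~\ref{lem:mde} is an instance of the intrinsic freeness principle of \citet{bbvh}, and we use their estimate for crossing pairings. Spectra for staircase-shaped variance profiles were studied by \citet{dykema} and \citet{cunden}. We optimize over the profile.

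\paragraph{Extremal graph theory.} \citet{ak} showed that a quasi-star or a quasi-clique maximizes the number of two-edge paths at a given edge density. This dichotomy also holds for four-edge paths \citep{nagy}, stars \citep{reiher} and all paths of odd order \citep{yang}, but it fails for general graphs \citep{day}. Our objective is a weighted sum of the densities of \emph{all} trees. Different trees switch at different densities, so results for individual trees do not determine the maximizer of the sum. Reduction to threshold graphs is a known idea \citep{belhaj,blekherman}. The new step is an exact solution on threshold profiles that turns the problem into a convex-order comparison.

\section{PRELIMINARIES}

\subsection{Problem Setup}

Let $f\sim\mathcal{GP}(0,k)$ on $\mathbb R^d$. Place the iterate at the origin, and let $g$ and $H$ be the mean-square gradient and Hessian there.

\begin{assumption}[Kernel]
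We have $k(x,x')=\int e^{-r\|x-x'\|^2/2}\mu(dr)$, where $\mu$ is a finite measure on $[0,\infty)$ that does not depend on $d$ and satisfies $\int r\,d\mu=\int r^2d\mu=1$.
\end{assumption}

After rescaling $x$ and $f$, this covers the squared exponential kernel and the Mat\'ern kernels with $\nu>2$. Write $k_0=k(0,0)$.

\begin{assumption}[Level of the iterate]
We condition throughout on $f(0)=-k_0\lambda\sqrt d$, where $\lambda>2$ is fixed.
\end{assumption}

The spectrum of $\bar H=H/\sqrt d$ then fills $[\lambda-2,\lambda+2]$ as $d\to\infty$ (Appendix~\ref{app:structure}). Thus $\lambda>2$ is the regime in which $H$ is positive definite and a Newton step is appropriate. Put
\[
\xi=g/\sqrt d,\qquad \tau=\tfrac1d\tr,\qquad F(y)=\frac1{\lambda-y},\qquad q=\frac{\lambda-\sqrt{\lambda^2-4}}2 .
\]
Then $F(q)=q<1$ and $\lambda q=1+q^2<2$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $o_P(1)$ for a term that tends to zero in probability as $d\to\infty$.

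\subsection{Batches and the Newton-Step Error}

A \emph{batch} consists of $b$ arbitrary points, at which $f$ is observed either exactly or with independent Gaussian noise. A sequence of batches has \emph{density} $\alpha\in[0,1]$ if $2b/d^2\to\alpha$. We add the exact gradient to the data $\mathcal D$ for free. This only strengthens our lower bounds, and our constructions recover it from $2d$ evaluations.

A batch is \emph{blind} if its locations are fixed in advance, and \emph{informed} if they may depend on $g$. With a fixed kernel and a fixed $\widehat s$, the criterion \eqref{eq:nest} does not involve observed values. Its minimizers are therefore blind, and so are the batches obtained from it greedily.

Let $v=H^{-1}g$. For a $\mathcal D$-measurable step $p$, define the error
\[
\varepsilon(p)=(p-v)^\top\bar H\,(p-v).
\]
Up to the factor $\sqrt d/2$, this is the decrease in the local quadratic model that is lost by moving to $-p$ rather than $-v$. With probability tending to one, it is within constant factors of the squared Euclidean error used by Tang et al. The \emph{plug-in step} is $\widehat v=\widehat H^{-1}\xi$, where $\widehat H=\E[\bar H\mid\mathcal D]$.

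\subsection{Graph Stencils and Profiles}

For a graph with vertex set $\{1,\dots,d\}$ and edge set $E$, the \emph{stencil} of $E$ is the noiseless batch
\[
\{\pm\delta e_i:1\le i\le d\}\cup\{\delta(e_i+e_j):ij\in E\},
\]
where $\delta=\delta_d$ is sufficiently small. It has $2d+|E|$ points. As $\delta\to0$ it reveals $g$ and the entries $H_{ij}$ with $ij\in E$.

A \emph{profile} is a symmetric measurable function $A:[0,1]^2\to[0,1]$. We view it as an integral operator and write $|A|=\iint A$. The map $m\mapsto F(Am)$ is a monotone $q^2$-contraction, in the supremum norm, on functions with values in $[0,q]$. Let $m_A$ be its fixed point:
\begin{equation}\label{eq:qve}
\frac1{m_A(x)}=\lambda-\int_0^1A(x,y)m_A(y)\,dy,\qquad J(A):=\int_0^1m_A\in[1/\lambda,q].
\end{equation}
The functional $J$ is nondecreasing in $A$. It is also Lipschitz in $L^1$, because
$\|m_A-m_B\|_1\le q^2\big(\|m_A-m_B\|_1+q\|A-B\|_1\big)$.

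Set $a=\sqrt\alpha$ and $u=\sqrt{1-\alpha}$. Three profiles of density $\alpha$ play a role.
\begin{itemize}
\item \emph{Subspace:} a clique on a fraction $a$ of the vertices. Its value is
\[
\Jsub(\alpha)=\frac{\lambda-\sqrt{\lambda^2-4a}}2+\frac{1-a}\lambda .
\]
\item \emph{Sketch:} a fraction $1-u$ of the vertices is joined to every vertex. Its value $\Jsk(\alpha)$ is the unique root in $[0,q]$ of
\[
J=(1-u)F(J)+u\,F\big((1-u)F(J)\big).
\]
\item \emph{Flat:} $A\equiv\alpha$. Its value $\Jfl(\alpha)$ is the unique root in $[0,q]$ of $J=F(\alpha J)$. Regular graphs have the same value.
\end{itemize}
Let $J^*=\max\{\Jsk,\Jsub\}$. This is a continuous nondecreasing function of $\alpha$.

\section{OPTIMAL NEWTON-STEP TARGETING}

\subsection{An Exact Acquisition for the Newton Step}

Let $X$ be the traceless part of $-\widehat H$. Given $g$, it is a centered Gaussian matrix whose covariance depends only on the design of the batch. Define $\eta(B)=\E[XBX\mid g]$. For large $d$, the matrix Dyson equation
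\begin{equation}\label{eq:mde}
M=\big(\lambda I-\eta(M)\big)^{-1},\qquad 0\preceq M\preceq\tfrac{1+q}2I,
\end{equation}
has a unique solution, which fixed-point iteration finds at a geometric rate.

\begin{theorem}[Exact Newton-step error]\label{thm:formula}
For every sequence of informed batches and steps $p$,
\[
\varepsilon(p)=q-\xi^\top M\xi+\big(1+o_P(1)\big)(p-\widehat v)^\top\widehat H(p-\widehat v)+o_P(1).
\]
With probability tending to one, $\widehat H\succeq\frac{\lambda-2}2I$. For blind batches, $\xi^\top M\xi=\tau(M)+o_P(1)$.
\end{theorem}

The proof is in Appendix~\ref{app:formula}. The plug-in step is therefore asymptotically optimal for every batch. The acquisition to maximize is $\xi^\top M\xi$, which is computed from GP covariances without sampling.

\subsection{The Optimal Batch}

A general batch observes dense combinations of Hessian entries, mixed with higher derivatives and noise. In an eigenbasis of $M$, however, \eqref{eq:mde} becomes the scalar equation \eqref{eq:qve}. The design problem thus reduces to the following result, proved in Appendix~\ref{app:extremal}.

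\begin{theorem}[Extremal profiles]\label{thm:extremal}
Every profile with $|A|=\alpha$ satisfies
\[
\Jfl(\alpha)\le J(A)\le J^*(\alpha).
\]
There is a threshold $\alpha_\lambda\in(0.484,0.5)$ such that $\Jsk>\Jsub$ on $(0,\alpha_\lambda)$ and $\Jsk<\Jsub$ on $(\alpha_\lambda,1)$. It is the unique solution in $(0,1)$ of
\begin{equation}\label{eq:threshold}
(1-a)(1-u)=2\lambda(u-a)\big(\lambda-\Jsub(\alpha)\big).
\end{equation}
\end{theorem}

\begin{theorem}[Optimal blind batch]\label{thm:design}
For all blind batches of density $\alpha$ and all steps $p$,
\[
\varepsilon(p)\ge q-J^*(\alpha)-o_P(1).
\]
The plug-in step attains this bound on the sketch stencil when $\alpha\le\alpha_\lambda$, and on the subspace stencil when $\alpha\ge\alpha_\lambda$.
\end{theorem}

In particular, no blind batch of $o(d^2)$ points improves on the rescaled gradient $\xi/\lambda$, whose error tends to $q-1/\lambda$.

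\subsection{The Cost of the NeST Proxy}

Fix $\widehat s>0$. Over batches of density $\alpha$, the smallest value of \eqref{eq:nest} is $\widehat s(1-\alpha)d^2+o(d^2)$ (Appendix~\ref{app:nest}). Call a sequence of blind batches \emph{NeST-optimal} if it attains this value. Put $\rho=\lambda^2/(\lambda^2-1)$, so that $\rho<4/3$.

\begin{theorem}[Sharp guarantee for NeST]\label{thm:nest}
\leavevmode
\begin{enumerate}
\item Every sequence of graph stencils of density $\alpha$ is NeST-optimal. Every NeST-optimal sequence satisfies
\[
q-J^*(\alpha)-o_P(1)\le\varepsilon(\widehat v)\le q-\Jfl(\alpha)+o_P(1),
\]
and stencils of regular graphs attain the upper bound.
\item For every $\alpha$ we have $J^*(\alpha)\le\Jfl(\min\{1,\rho\alpha\})$. No smaller constant can replace $\rho$.
\item For every $\alpha$ we have $q-J^*(\alpha)\ge(1-\alpha)(q-1/\lambda)$.
\end{enumerate}
\end{theorem}

By parts 1 and 2, any NeST-optimal batch matches the best blind batch once its budget is multiplied by $\rho$. Exact targeting can save a fraction $1/\lambda^2<1/4$ of the evaluations, and no more. Part 3 says that a blind batch removes at most a fraction $\alpha$ of the step error, while it can remove a fraction $\alpha$ of the Hessian variance. In this sense the step is never learned faster than the Hessian.

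\subsection{Designing after the Gradient Is Seen}

\begin{theorem}[Optimal informed batch]\label{thm:informed}
For all informed batches of density $\alpha$ and all steps $p$,
\[
\varepsilon(p)\ge q-\frac1{\lambda-J^*(\alpha)}-o_P(1).
\]
The bound is attained by writing the stencil of Theorem~\ref{thm:design} in a basis with $e_1=g/\|g\|$ and joining vertex $1$ to all other vertices. In particular, $3d-1$ informed evaluations give the limiting error $q-\lambda/(\lambda^2-1)$. Blind batches can match this only if $\alpha\ge\rho^{-2}>9/16$.
\end{theorem}

The extra edges measure $Hg$, as the first iteration of conjugate gradients does. The theorem shows that this is the only use of the gradient that an optimal design needs. Theorems~\ref{thm:design}--\ref{thm:informed} are proved in Appendix~\ref{app:design}.

\section{RESULTS AT A MODERATE CONDITION NUMBER}

Table~\ref{tab} evaluates the formulas at $\lambda=5/2$, where the limiting condition number is $9$. The differences among blind designs are modest, as Theorem~\ref{thm:nest} requires. The effect of seeing the gradient first is much larger.

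\begin{table}[h]
\centering
\caption{Limiting percentage of the error $q-1/\lambda$ of the rescaled gradient that one batch removes, for $\lambda=5/2$. The entries come from the formulas, not from simulation.}\label{tab}
\begin{tabular}{lcccc}
\toprule
Design & $\alpha=0$ & $\alpha=0.1$ & $\alpha=0.3$ & $\alpha=0.7$\\
\midrule
Flat (worst NeST-optimal) & 0 & 6.6 & 21.3 & 59.0\\
Subspace & 0 & 7.1 & 23.5 & 63.4\\
Sketch & 0 & 7.8 & 24.2 & 62.4\\
Optimal informed & 76.2 & 78.0 & 81.7 & 91.0\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSIONS}

In high dimensions, the best single batch for a Newton step is a sketch or a subspace stencil. The NeST proxy is within a factor $4/3$ in budget of the best blind design. Its larger cost is that it ignores the direction of the gradient.

Our results concern one iteration with a known kernel. They do not cover the data that NeST-BO carries over from earlier iterates. The lower bounds allow noise, but the matching stencils are noiseless. The exact optimum under constant noise, or with several adaptive batches of order $d^2$, is left open.

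\begin{thebibliography}{99}\small
\bibitem[Ahlswede and Katona(1978)]{ak} R. Ahlswede and G. Katona. Graphs with maximal number of adjacent pairs of edges. \emph{Acta Math. Acad. Sci. Hungar.}, 32, 1978.
\bibitem[Ajanki et al.(2019)]{ajanki} O. Ajanki, L. Erd\H{o}s, and T. Kr\"uger. Quadratic vector equations on complex upper half-plane. \emph{Mem. Amer. Math. Soc.}, 261, 2019.
\bibitem[Anderson et al.(2010)]{agz} G. Anderson, A. Guionnet, and O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem[arXiv:2612.31563(2026)]{freq} A frequentist analysis of convergence and regret in local Bayesian optimization. arXiv:2612.31563, 2026.
\bibitem[Bandeira et al.(2023)]{bbvh} A. Bandeira, M. Boedihardjo, and R. van Handel. Matrix concentration inequalities and free probability. \emph{Invent. Math.}, 234, 2023.
\bibitem[Belhaj et al.(2016)]{belhaj} M. Belhaj, S. Bervoets, and F. Dero\"ian. Efficient networks in games with local complementarities. \emph{Theoretical Economics}, 11, 2016.
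\bibitem[Benning and D\"oring(2024)]{benning} F. Benning and L. D\"oring. Random function descent. \emph{NeurIPS}, 2024.
\bibitem[Blekherman and Patel(2024)]{blekherman} G. Blekherman and S. Patel. Threshold graphs maximise homomorphism densities. \emph{Combin. Probab. Comput.}, 33, 2024.
\bibitem[Bray and Dean(2007)]{bray} A. Bray and D. Dean. Statistics of critical points of Gaussian fields on large-dimensional spaces. \emph{Phys. Rev. Lett.}, 98, 2007.
\bibitem[Cunden et al.(2023)]{cunden} F. Cunden, M. Ligab\`o, and T. Monni. Random matrices associated to Young diagrams. \emph{Random Matrices Theory Appl.}, 12, 2023.
\bibitem[Day and Sarkar(2021)]{day} A. N. Day and A. Sarkar. On a conjecture of Nagy on extremal densities. \emph{SIAM J. Discrete Math.}, 35, 2021.
\bibitem[Dorn et al.(2026)]{dorn} Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa, and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
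\bibitem[Dykema and Haagerup(2004)]{dykema} K. Dykema and U. Haagerup. DT-operators and decomposability of Voiculescu's circular operator. \emph{Amer. J. Math.}, 126, 2004.
\bibitem[Gower et al.(2016)]{gower16} R. Gower, D. Goldfarb, and P. Richt\'arik. Stochastic block BFGS: squeezing more curvature out of data. \emph{ICML}, 2016.
\bibitem[Gower et al.(2019)]{gower19} R. Gower, D. Kovalev, F. Lieder, and P. Richt\'arik. RSN: randomized subspace Newton. \emph{NeurIPS}, 2019.
\bibitem[Helton et al.(2007)]{helton} J. W. Helton, R. Rashidi Far, and R. Speicher. Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints. \emph{IMRN}, 2007.
\bibitem[Hennig and Kiefel(2013)]{hennig} P. Hennig and M. Kiefel. Quasi-Newton methods: a new direction. \emph{JMLR}, 14, 2013.
\bibitem[Li and Szegedy(2011)]{li} J. L. X. Li and B. Szegedy. On the logarithmic calculus and Sidorenko's conjecture. arXiv:1107.1153, 2011.
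\bibitem[M\"uller et al.(2021)]{muller} S. M\"uller, A. von Rohr, and S. Trimpe. Local policy search with Bayesian optimization. \emph{NeurIPS}, 2021.
\bibitem[Nagy(2017)]{nagy} D. Nagy. On the number of 4-edge paths in graphs with given edge density. \emph{Combin. Probab. Comput.}, 26, 2017.
\bibitem[Reiher and Wagner(2018)]{reiher} C. Reiher and S. Wagner. Maximum star densities. \emph{Studia Sci. Math. Hungar.}, 55, 2018.
\bibitem[Tang et al.(2025)]{tang} W.-T. Tang, A. Kudva, and J. A. Paulson. NeST-BO: fast local Bayesian optimization via Newton-step targeting of gradient and Hessian information. arXiv:2510.05516, 2025.
\bibitem[Wu et al.(2023)]{wu} K. Wu, K. Kim, R. Garnett, and J. Gardner. The behavior and convergence of local Bayesian optimization. \emph{NeurIPS}, 2023.
\bibitem[Yang and Zeng(2026)]{yang} Y. Yang and J. Zeng. Paths of odd order in graphs with given edge density. arXiv:2607.05422, 2026.
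\end{thebibliography}

\appendix
\numberwithin{equation}{section}

\section{PROOF OF THE EXACT ERROR FORMULA}\label{app:formula}

\subsection{Gaussian Structure of a Batch}\label{app:structure}

A GOE matrix $G$ is a centered Gaussian element of the space of symmetric matrices, equipped with the Frobenius inner product, whose covariance operator is $(2/d)\mathrm{Id}$. We use two standard facts \citep{agz}. First, $\E\|G\|^n\to2^n$ for each fixed $n$. Second, Gaussian measures satisfy the Poincar\'e inequality.

We have $k(x,0)=k_0-\frac12\|x\|^2+\frac18\|x\|^4+o(\|x\|^4)$. Hence $g\sim\mathcal N(0,I)$ is independent of $(f(0),H)$. Given $f(0)$, the Hessian has mean $\lambda\sqrt d\,I$ and
\[
\mathrm{Cov}(H_{ij},H_{kl})=(1-1/k_0)\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk},
\]
where $k_0\ge1$ by the Cauchy--Schwarz inequality. Therefore
\begin{equation}\label{eq:decomp}
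\bar H=(\lambda+\zeta)I-W,\qquad \E\zeta^2\le\frac3d,\qquad \mathrm{Var}(p^\top\bar Hp)\le\frac{3\|p\|^4}d\quad\text{for fixed }p,
\end{equation}
where $W$ is distributed as the traceless part of $G$. In particular, $X=\E[W\mid\mathcal D]$.

Call a centered Gaussian symmetric matrix \emph{dominated} if its covariance operator is at most $(2/d)\mathrm{Id}$. Given $g$, the matrix $W$ keeps its law, and $X$ is a linear function of the $b$ centered observations. So $X$ is dominated, and its covariance has rank at most $b$. Taking the trace of the covariance gives
\begin{equation}\label{eq:budget}
\tau(\eta(I))=\tfrac1d\,\E[\|X\|_F^2\mid g]\le2b/d^2 .
\end{equation}
For a blind batch, the conditional law of $X$ does not depend on $g$, so $X$ and $g$ are independent.

\subsection{A Deterministic Equivalent for the Inverse}

\begin{lemma}\label{lem:mde}
Let $X$ be dominated and $\eta(B)=\E XBX$. For large $d$, equation \eqref{eq:mde} has a unique solution. Uniformly over such $X$ and over unit vectors $e$,
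\[
\|X\|\le2+o_P(1),\qquad e^\top(\lambda I-X)^{-1}e=e^\top Me+o_P(1).
\]
\end{lemma}

\begin{proof}
\textbf{Step (i): comparison with the GOE.} Adding a suitable independent centered Gaussian matrix to $X$ produces $G$. Hence $\E\|X\|^n\le\E\|G\|^n$ by Jensen's inequality. Markov's inequality with large $n$ then gives $\|X\|\le2+o_P(1)$. The same decomposition gives
\begin{equation}\label{eq:eta}
0\preceq\eta(B)\preceq\E GBG=\tau(B)I+B/d\qquad\text{for }B\succeq0 .
\end{equation}
Since $\eta$ is completely positive, $\|\eta(B)\|\le(1+1/d)\|B\|$ for all $B$.

Let $\bar q=(1+q)/2$, so that $F(\bar q)<\bar q<1$. For large $d$, the map $B\mapsto(\lambda I-\eta(B))^{-1}$ preserves the set $\{0\preceq B\preceq\bar qI\}$. By the resolvent identity, its Lipschitz constant there is at most $\bar q^2(1+1/d)<1$. This proves existence and uniqueness.

\textbf{Step (ii): crossings are negligible.} Let $X'$ be an independent copy of $X$. Let $U,V,T$ be fixed matrices and $x,y$ unit vectors. Put $P_k=\E[(x^\top Xe_k)X]$ and $Q_l=\E[(e_l^\top Xy)X]$. Domination gives $\|P_k\|_F,\|Q_l\|_F\le2/d$. Inserting two copies of $I=\sum_ke_ke_k^\top$ and applying Cauchy--Schwarz,
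\begin{align*}
\big|x^\top\E[XUX'VXTX']y\big|&=\Big|\sum_{k,l}e_k^\top UQ_lVP_kTe_l\Big|\\
&\le\|V\|\Big(\sum_l\|Q_lU^\top\|_F^2\Big)^{1/2}\Big(\sum_k\|P_kT\|_F^2\Big)^{1/2}
\le\frac4d\,\|U\|\|V\|\|T\|.
\end{align*}

\textbf{Step (iii): moments.} Odd moments of $X$ vanish. By Wick's formula, $\E X^{2n}$ is a sum over pairings of the $2n$ factors, where each pair receives its own independent copy of $X$. If two pairs cross, condition on all other copies and apply Steps (i) and (ii). The term then has norm $O_n(1/d)$.

The noncrossing terms sum to a matrix $M_n$, which is symmetric because reflection permutes these pairings. Splitting at the partner of the first factor gives
\[
M_0=I,\qquad M_{n+1}=\sum_{i+j=n}\eta(M_i)M_j .
\]
Thus $\|M_n\|\le C_n(1+1/d)^n$, where $C_n$ is the Catalan number. Since $\sum_nC_n\lambda^{-2n-1}=q$, the series $\widetilde M=\sum_n\lambda^{-2n-1}M_n$ converges for large $d$ and has norm at most $q+o(1)$. It satisfies $\lambda\widetilde M=I+\eta(\widetilde M)\widetilde M$. So $\widetilde M=(\lambda I-\eta(\widetilde M))^{-1}\succ0$, and $\widetilde M=M$ by uniqueness.

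\textbf{Step (iv): concentration.} The Poincar\'e inequality gives $\mathrm{Var}(e^\top X^ne)\le(2n^2/d)\,\E\|X\|^{2n-2}$. Fix $\lambda_0\in(2,\lambda)$. On the event $\|X\|\le\lambda_0$, the tail of $(\lambda I-X)^{-1}=\sum_n\lambda^{-n-1}X^n$ is geometrically small, as is the tail of the series for $M$. Truncate both series, let $d\to\infty$, and then remove the truncation. All bounds used are uniform in $X$ and $e$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:formula}}

We have $\|\xi\|^2=1+o_P(1)$ and $\widehat H=\lambda I-X+o_P(1)I$. Lemma~\ref{lem:mde}, applied conditionally on $g$, gives the lower bound on $\widehat H$ and
\[
\xi^\top\widehat H^{-1}\xi=\xi^\top M\xi+o_P(1).
\]
We also apply it to $W$. Since $\E W^2=(1+O(1/d))I$, the corresponding solution of \eqref{eq:mde} is $(q+O(1/d))I$. Hence $\xi^\top\bar H^{-1}\xi=q+o_P(1)$. Expanding the squares,
\[
\varepsilon(p)=\xi^\top\bar H^{-1}\xi-\xi^\top\widehat H^{-1}\xi+(p-\widehat v)^\top\widehat H(p-\widehat v)+p^\top(\bar H-\widehat H)p .
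\]
Given $\mathcal D$, the last term is a centered Gaussian. Its variance is at most $3\|p\|^4/d$, by \eqref{eq:decomp} and because Gaussian conditioning reduces variance. The term is therefore $o_P(1)\|p\|^2$. We have $\|p\|^2\le2\|\widehat v\|^2+2\|p-\widehat v\|^2$, and $\widehat v$ is bounded in probability. So the term is absorbed into the two error terms of the theorem.

For a blind batch, $M$ is deterministic, and $\xi^\top M\xi$ has mean $\tau(M)$ and variance at most $2/d$. \hfill$\square$

\section{PROOF OF THE EXTREMAL THEOREM}\label{app:extremal}

The upper bound has three steps. We first compress a profile to a threshold profile. We then solve \eqref{eq:qve} on threshold profiles in terms of a zigzag path. Finally, we show that paths with a single turn are extremal.

A \emph{grid profile} is a profile that is constant on the cells of a uniform square grid. A \emph{threshold profile} has the form $A(x,y)=c(\min\{x,y\})$, where $c$ is a $\{0,1\}$-valued step function.

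\subsection{Compression}

\begin{lemma}\label{lem:compress}
For every grid profile $A$ there is a threshold profile $A^*$ with $|A^*|=|A|$ and $J(A^*)\ge J(A)$.
\end{lemma}

\begin{proof}
Permute the grid intervals so that $m=m_A$ is nonincreasing. Let $\mathcal C$ be the cone of bounded, nonnegative, nonincreasing functions on $[0,1]$.

\textbf{Step (i): shifting mass.} Consider the profiles $B$ on the same grid that satisfy $|B|=|A|$ and
\begin{equation}\label{eq:dom}
\langle\phi,B\psi\rangle\ge\langle\phi,A\psi\rangle\qquad\text{for all }\phi,\psi\in\mathcal C .
\end{equation}
They form a nonempty compact set. Choose one that minimizes $\sum_{i,j}(i+j)B_{ij}$.

Suppose that $i'\le i$, $j'\le j$, $(i',j')\ne(i,j)$ and $B_{ij}>0$. Then $B_{i'j'}=1$. Otherwise we could subtract a small multiple of $e_ie_j^\top+e_je_i^\top$ and add the same multiple of $e_{i'}e_{j'}^\top+e_{j'}e_{i'}^\top$. This would preserve $|B|$ and \eqref{eq:dom} while lowering the objective.

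In each cell with $0<B_{ij}<1$, replace $B$ by the indicator of the square at the lower left corner of the cell that has the same mass. This preserves \eqref{eq:dom}, since $\phi$ and $\psi$ are nonincreasing. The result $A^*$ is the indicator of a symmetric, downward closed, finite union of rectangles. In particular, $A^*\mathcal C\subseteq\mathcal C$.

\textbf{Step (ii): the value does not decrease.} Write $y\prec z$ if $\langle\phi,y\rangle\le\langle\phi,z\rangle$ for all $\phi\in\mathcal C$. Since $A^*$ is symmetric and preserves $\mathcal C$, the relation $y\prec z$ implies $A^*y\prec A^*z$.

Suppose that $y\prec z$ take values in $[0,q]$ and that $y$ is nonincreasing. Then $F(y)\prec F(z)$. Indeed, $F(z)-F(y)\ge F'(y)(z-y)$ by convexity, and $\phi F'(y)\in\mathcal C$ for every $\phi\in\mathcal C$.

The function $Am=\lambda-1/m$ is nonincreasing. So $m\prec z$ implies $Am\prec A^*m\prec A^*z$, and hence $m\prec F(A^*z)$. Iterating from $z=m$ gives $m\prec m_{A^*}$. Taking $\phi=1$ gives $J(A)\le J(A^*)$.

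\textbf{Step (iii): relabeling.} Choose intervals $I_1<\dots<I_n$ such that $A^*$ is constant on their products. If $A^*=1$ on $I_1\times I_n$, then $A^*=1$ on $I_1\times[0,1]$. Otherwise $A^*=0$ on $I_n\times[0,1]$. Move $I_1$, respectively $I_n$, to the front, and repeat on the remaining intervals. This puts $A^*$ in threshold form without changing $|A^*|$ or $J(A^*)$.
\end{proof}

\subsection{Exact Solution on Threshold Profiles}

For a threshold profile, define the path $\omega(x)=\int_0^x(1-2c)$, which has slopes $\pm1$. For $w>2$, put
\[
\Psi_\omega(w)=\log w+\int_0^1\frac{dx}{w+\omega(x)} .
\]

\begin{lemma}\label{lem:path}
We have $\int_0^1\omega=\frac12-|A|$. The function $\Psi_\omega$ is strictly increasing on $(2,\infty)$. The number $w=\lambda(\lambda-J(A))$ exceeds $2$ and satisfies $\Psi_\omega(w)=2\log\lambda$.
\end{lemma}

\begin{proof}
The first claim follows from $|A|=\int_0^12(1-x)c(x)\,dx$. Since $\omega(x)\ge-x$,
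\[
\Psi_\omega'(w)\ge\frac1w-\int_0^1\frac{dx}{(w-x)^2}=\frac1w-\frac1{w(w-1)}>0\qquad(w>2).
\]
Also $\lambda(\lambda-J(A))\ge\lambda(\lambda-q)=1+q^{-2}>2$.

Let $m=m_A$ and define
\[
\ell(x)=\lambda-\int_0^xcm,\qquad n(x)=\ell(x)-\int_x^1m .
\]
Both functions are at least $\lambda-q>0$. We have $(Am)(x)=\int_0^xcm+c(x)\int_x^1m$. So \eqref{eq:qve} says that $m=1/\ell$ where $c=0$, and $m=1/n$ where $c=1$. Hence $\ell'=-c/n$ and $n'=(1-c)/\ell$, which gives
\[
(\ell n)'=1-2c,\qquad\Big(\log\frac n\ell\Big)'=\frac1{\ell n}.
\]
The boundary values are $\ell(0)=\lambda$, $n(0)=\lambda-J(A)$ and $n(1)=\ell(1)$. The first identity therefore gives $\ell n=w+\omega$. Integrating the second gives
\[
\int_0^1\frac{dx}{w+\omega}=\log\frac\lambda{\lambda-J(A)}=\log\frac{\lambda^2}w .\qedhere
\]
\end{proof}

\subsection{Paths with One Turn Are Extremal}

For $z\in[0,1]$, let $T_z(x)=\min\{x,2z-x\}$. Its integral over $[0,1]$ is $\frac12-(1-z)^2$. The subspace profile has path $T_{1-a}$, and the sketch profile has path $-T_{1-u}$.

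\begin{lemma}\label{lem:tent}
Let $\omega$ be piecewise linear with slopes $\pm1$, with $\omega(0)=0$ and $\int_0^1\omega=\frac12-\alpha$. For every convex $C^1$ function $\varphi$ on $[-1,1]$,
\[
\int_0^1\varphi(\omega)\le\max\Big\{\int_0^1\varphi(T_{1-a}),\ \int_0^1\varphi(-T_{1-u})\Big\}.
\]
\end{lemma}

\begin{proof}
The statement is invariant under replacing $(\omega,\varphi(y),\alpha)$ by $(-\omega,\varphi(-y),1-\alpha)$. So we may assume that $\omega$ attains its maximum $\omega_+\ge0$ before it attains its minimum $\omega_-\le0$.

The image of Lebesgue measure under $\omega$ has a density, equal to the number of visits to each level. This density is at least $2$ on $(0,\omega_+)$ and at least $1$ on $(\omega_-,0)$. Subtract Lebesgue measure on $[0,\omega_+]$. The remainder has mass $1-\omega_+$, is supported on $[\omega_-,\omega_+]$, and has density at least $1$ there. It is therefore the distribution of a nonincreasing $1$-Lipschitz function on $[\omega_+,1]$ that starts at the value $\omega_+$. Extend this function by the identity on $[0,\omega_+]$, and call the result $\widetilde\omega$. It has the same distribution as $\omega$.

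Let $z=1-a$, so that $\int T_z=\int\widetilde\omega$. Since $\widetilde\omega\ge T_{\omega_+}$, we have $z\ge\omega_+$. The difference $D=T_z-\widetilde\omega$ vanishes on $[0,\omega_+]$, is nondecreasing on $[\omega_+,z]$, and is nonincreasing on $[z,1]$. It has integral zero. So there is $x_0\ge\omega_+$ with $D\ge0$ on $[0,x_0]$ and $D\le0$ on $[x_0,1]$. Since $\varphi'(\widetilde\omega)$ is nonincreasing on $[\omega_+,1]$,
\[
\int\varphi(T_z)-\int\varphi(\widetilde\omega)\ge\int\varphi'(\widetilde\omega)D=\int\big[\varphi'(\widetilde\omega)-\varphi'(\widetilde\omega(x_0))\big]D\ge0 .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:extremal}}

\paragraph{Upper bound.} By $L^1$ continuity and Lemma~\ref{lem:compress}, we may assume that $A$ is a threshold profile. Let $w=\lambda(\lambda-J(A))$, and apply Lemma~\ref{lem:tent} with $\varphi(y)=1/(w+y)$. For one of the two paths $T\in\{T_{1-a},-T_{1-u}\}$ we obtain $\Psi_T(w)\ge\Psi_\omega(w)=2\log\lambda$. By Lemma~\ref{lem:path}, the root of $\Psi_T=2\log\lambda$ is at most $w$. The corresponding profile therefore has value at least $J(A)$.

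\paragraph{The transition.} Let $0<\alpha<1$. Direct integration gives
\[
e^{\Psi_{\rm sub}(w)}=\frac{(w+1-a)^2}{w+1-2a},\qquad e^{\Psi_{\rm sk}(w)}=\frac{w^2(w-1+2u)}{(w-1+u)^2}.
\]
Put $P=(1-a)(1-u)>0$. Since $a^2+u^2=1$, we have $P=(a+u-1)^2/2$ and
\[
(w+1-a)^2(w-1+u)^2-w^2(w+1-2a)(w-1+2u)=P\big(P-2(u-a)w\big).
\]
Evaluate this at $w_\alpha=\lambda(\lambda-\Jsub(\alpha))$. By Lemma~\ref{lem:path}, $\Jsub-\Jsk$ has the sign of
\[
\Delta(\alpha)=P-2(u-a)w_\alpha .
\]
For $\alpha\ge1/2$ we have $u\le a$, so $\Delta>0$. On $(0,1/2)$, the quantity $P$ increases, while $u-a$ and $w_\alpha$ are positive and decrease. So $\Delta$ increases strictly there, starting from a negative value. Its unique zero is the solution of \eqref{eq:threshold}. At this zero, $a+u\le\sqrt2$ and $w_\alpha>2$ give
\[
1-2\alpha=(u-a)(u+a)=\frac{P(u+a)}{2w_\alpha}\le\frac{\sqrt2(\sqrt2-1)^2}8<0.031 .
\]

\paragraph{Lower bound.} We adapt the proof of Sidorenko's inequality for trees by Jensen's inequality; see \citet{li}. The case $\alpha=0$ is trivial. Otherwise let $m=m_A$ and $\deg=A1$. Define the probability measure $d\nu=\deg(x)\,dx/\alpha$, and put $L=\int\log m\,d\nu$. Jensen's inequality gives
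\[
\log(Am)\ge\log\deg+\frac{A\log m}{\deg}\quad\nu\text{-a.e.},\qquad\int\log\deg\,d\nu\ge\log\alpha .
\]
By symmetry of $A$, it follows that $\int\log(Am)\,d\nu\ge\log\alpha+L$.

The function $z\mapsto\log F(e^z)$ is convex and increasing, and $m=F(Am)$. Hence $e^L\ge F(\alpha e^L)$. Since $e^L\le q$, iterating this inequality gives $e^L\ge\Jfl(\alpha)$. Finally, multiply \eqref{eq:qve} by $m$, integrate, and use Jensen's inequality once more:
\begin{equation}\label{eq:energy}
\lambda J(A)-1=\langle m,Am\rangle\ge\alpha e^{2L}\ge\alpha\Jfl(\alpha)^2=\lambda\Jfl(\alpha)-1 .
\end{equation}
This completes the proof. \hfill$\square$

\section{PROOFS OF THE DESIGN THEOREMS}\label{app:design}

\subsection{From Batches to Profiles and Back}

\begin{lemma}\label{lem:diag}
For every batch there is a grid profile $A$ such that
\[
|A|=\tau(\eta(I))+O(1/d),\qquad\tau(M)=J(A)+O(1/d).
\]
The implied constants depend only on $\lambda$.
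\end{lemma}

\begin{proof}
Condition on $g$. Work in an orthonormal eigenbasis of $M$, with eigenvalues $m_i$. The $i$th diagonal entry of $M^{-1}=\lambda I-\eta(M)$ reads
\[
\frac1{m_i}=\lambda-\sum_j\E[X_{ij}^2]\,m_j .
\]
Domination does not depend on the basis. So $d\,\E X_{ij}^2\le1$ for $i\ne j$, and $d\,\E X_{ii}^2\le2$. Let $A_{ij}=d\,\E X_{ij}^2$ for $i\ne j$, and $A_{ii}=\frac d2\E X_{ii}^2$. This defines a profile with the stated density.

Viewed as a step function, $m$ satisfies $m=F(Am+r)$ with $0\le r\le\bar q/d$. For large $d$, the function $F$ is $\bar q^2$-Lipschitz on $[0,(1+1/d)\bar q]$. Hence $\|m-m_A\|_\infty\le\bar q^2(\|m-m_A\|_\infty+1/d)$, which gives the second claim.
\end{proof}

Let $A_E$ be the grid profile given by the adjacency matrix of $E$. For a matrix $B$, let $B_E$ be obtained by setting all entries outside $E$ to zero.

\begin{lemma}\label{lem:stencil}
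For the stencil of $E$ we have $\E\|X_E-W_E\|_F^2=o(1)$ and $\tau(M)=J(A_E)+o(1)$.
\end{lemma}

\begin{proof}
As $\delta\to0$, the differences
\[
\frac{f(\delta e_i)-f(-\delta e_i)}{2\delta},\qquad\frac{f(\delta e_i+\delta e_j)-f(\delta e_i)-f(\delta e_j)+f(0)}{\delta^2}
\]
converge in $L^2$ to $g_i$ and $H_{ij}$. Choose $\delta_d$ so that their total mean squared error is at most $1/d$. Conditional expectation is the best $L^2$ predictor, which gives the first claim.

It follows that $\E\|X_E\|_F^2=2|E|/d-o(1)$. On the other hand, \eqref{eq:budget} gives $\E\|X\|_F^2\le2|E|/d+4$. Hence $\E\|X-X_E\|_F^2\le4+o(1)$, and so $\E\|X-W_E\|_F^2=O(1)$.

Both $X$ and $W_E$ are dominated. By their norm bounds and the resolvent identity,
\[
\tau\big((\lambda I-X)^{-1}\big)-\tau\big((\lambda I-W_E)^{-1}\big)=o_P(1).
\]
Lemma~\ref{lem:mde} also holds for normalized traces, as one sees by taking $e$ independent and uniform on the sphere. For $W_E$, the solution of \eqref{eq:mde} is the diagonal matrix with entries $m_{A_E}$. This proves the second claim.
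\end{proof}

\paragraph{Proof of Theorem~\ref{thm:design}.} By Lemma~\ref{lem:diag}, inequality \eqref{eq:budget} and Theorem~\ref{thm:extremal},
\begin{equation}\label{eq:upper}
\tau(M)\le J^*(\alpha)+o(1),
\end{equation}
uniformly over batches of the given size. Theorem~\ref{thm:formula} then gives the lower bound on the error.

For attainment, take a clique on $\lfloor ad\rfloor$ vertices, or join $\lfloor(1-u)d\rfloor$ vertices to all others. Then $A_E$ converges in $L^1$ to the subspace or the sketch profile. Now apply Lemma~\ref{lem:stencil} and Theorem~\ref{thm:formula}. \hfill$\square$

\paragraph{The free gradient is not needed for attainment.} The proof of Theorem~\ref{thm:formula} applies unchanged to exact observation of $g$ and $W_E$. It shows that the step $(\lambda I-W_E)^{-1}\xi$ has error $q-J(A_E)+o_P(1)$. Substituting the finite differences above changes this step by $o_P(1)$.

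\subsection{Proof of Theorem~\ref{thm:nest}}\label{app:nest}

\paragraph{Part 1.} We always have $0\le\pi^g\le d$. Revealing $g$ can only reduce $\pi^H$, so
\[
\pi^H\ge d\,\E\|W-X\|_F^2=d^2\big(1-\tau(\eta(I))\big)+O(d).
\]
By \eqref{eq:budget}, this gives $\Phi\ge\widehat s(1-\alpha)d^2-o(d^2)$. For a stencil, the finite differences give $\pi^H\le d^2-2|E|+O(d)$. Hence all stencil sequences of density $\alpha$ are NeST-optimal.

The same display shows that every NeST-optimal sequence has $\tau(\eta(I))\to\alpha$. The two bounds now follow from Lemma~\ref{lem:diag} and Theorems~\ref{thm:formula} and~\ref{thm:extremal}. For a regular graph, $m_{A_E}$ is constant and $J(A_E)=\Jfl(|A_E|)$. Circulant graphs provide every limiting density.

\paragraph{Part 2.} The inverse of $\Jfl$ is $\beta(J)=(\lambda J-1)/J^2$, which is strictly increasing on $[1/\lambda,q]$. By the first equality in \eqref{eq:energy}, $\beta(J)=\langle m,Am\rangle/J^2$ when $J=J(A)$ and $m=m_A$. We must show that $\beta(J)\le\rho\alpha$ for the two extremal profiles. We may assume $\alpha>0$.

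For the sketch, put $t=1-u$. The function $m$ equals $m_1=F(J)$ on a set of measure $t$, and equals some $m_2\le m_1$ elsewhere. Since $\alpha=t(t+2u)$,
\[
\frac{\beta(J)}\alpha=\frac1{J(\lambda-J)}\cdot\frac{tm_1+2um_2}{(t+2u)J}.
\]
The first factor is at most $\rho$, because $1/\lambda\le J\le q<\lambda/2$. The second is at most $1$, because $J=tm_1+um_2$ gives the larger value $m_1$ the weight $t\ge t/(t+2u)$. As $\alpha\to0$, the two factors tend to $\rho$ and $1$. So the constant $\rho$ cannot be reduced.

For the subspace, $m$ equals $m_1=F(am_1)$ on the clique and $1/\lambda$ elsewhere. Thus $\beta(J)/\alpha=(m_1/J)^2$, and
\[
\frac J{m_1}=1-\frac{a(1-a)m_1}\lambda\ge1-\frac q{4\lambda}\ge1-\frac1{2\lambda^2}.
\]
The square of the right side is at least $1-\lambda^{-2}=1/\rho$.

\paragraph{Part 3.} Convexity of $F$ gives $m\le F(q\deg)\le(1-\deg)/\lambda+q\deg$. Integrating yields $J(A)\le(1-\alpha)/\lambda+\alpha q$ for every profile of density $\alpha$. \hfill$\square$

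\subsection{Proof of Theorem~\ref{thm:informed}}

\paragraph{Lower bound.} Condition on $g$. By \eqref{eq:eta}, $\|\eta(M)\|\le\tau(M)+1/d$. Together with \eqref{eq:mde} and \eqref{eq:upper}, this gives
\[
M\preceq\big(F(J^*(\alpha))+o(1)\big)I .
\]
Theorem~\ref{thm:formula} gives the claimed bound.

\paragraph{Attainment.} The prior is isotropic, and posterior covariances do not depend on observed values. So Lemma~\ref{lem:stencil} holds in the rotated basis. Joining vertex $1$ to all others changes $A_E$ by $O(1/d)$ in $L^1$. Hence $\tau(M)=J^*(\alpha)+o(1)$.

All off-diagonal entries of the first column now lie in $E$, and $\E W_{11}^2\le2/d$. Thus $\E\|(X-W)e_1\|^2=o(1)$. With expectations conditional on $g$,
\[
e_1^\top\eta(M)e_1=\E\big[(Xe_1)^\top M(Xe_1)\big]=\E\big[(We_1)^\top M(We_1)\big]+o(1)=\tau(M)+o(1).
\]
Jensen's inequality for the spectral measure of $\eta(M)$ at $e_1$ gives
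\[
e_1^\top Me_1\ge F\big(e_1^\top\eta(M)e_1\big)=F(J^*(\alpha))+o(1).
\]
Since $\xi=\|\xi\|e_1$, Theorem~\ref{thm:formula} shows that the plug-in step attains the bound.

\paragraph{Comparison with blind batches.} If $E$ consists only of the edges at vertex $1$, the stencil has $3d-1$ points, and its value is $F(1/\lambda)=\lambda/(\lambda^2-1)$. A direct calculation gives $\beta\big(\lambda/(\lambda^2-1)\big)=1/\rho$. By Theorem~\ref{thm:design} and part 2 of Theorem~\ref{thm:nest}, blind batches of density $\alpha$ can match this value only if $\rho\alpha\ge1/\rho$. This means $\alpha\ge\rho^{-2}>9/16$. \hfill$\square$

\end{document}
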